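# On the Size of Assured ReLU Architectures for Model Predictive Control of LTI Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ReLU network architecture is *assured* for a Model Predictive Control (MPC) problem if some choice of real weights makes it implement the optimal controller exactly. For general LTI systems, the known assured architectures are exponential in the number $\rho$ of constraints. We ask whether this is necessary when neither the depth nor the weights are restricted. Our main theorem turns exact networks with $s$ neurons into certificates that all maximal square submatrices of a matrix are invertible. The certificates have size polynomial in $s$ and the dimensions, are never wrong, and exist for almost every matrix. If such certificates must be exponentially long, then almost every plant in a simple family with horizon two needs $2^{\Omega(\rho)}$ neurons, at any depth and with arbitrary real weights. This hypothesis is new; it is a real-number analogue of Rudich's demi-bit conjecture. We also show that any superpolynomial lower bound for exact MPC would imply that PSPACE has no small circuits or that the permanent has no small branching programs. Finally, we prove an unconditional exponential bound at constant depth and, under the Shub–Smale $\tau$-conjecture, an exponential bound on the time needed to compute exact weights.

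## 1 Introduction

Neural networks are often trained to imitate MPC controllers, and their architecture must be chosen before training starts. Ferlez and Shoukry [1] asked for a choice that comes with a guarantee: among the weights available to the training algorithm, some should reproduce the controller exactly. Their algorithm, AReN, gives this guarantee for LTI systems with quadratic cost. It sizes the network by a bound on the number of affine regions, which is exponential in the number of constraints.

In this paper, we ask whether a much smaller architecture could carry the same guarantee. The usual lower-bound methods do not decide this. A deep network of polynomial size can have exponentially many regions, and it has more parameters than the MPC problem has data. Nor does it help that the weights may be hard to compute, since they only have to exist.

We reduce the question to one that mentions neither networks nor control: *is there a short proof that a given generic matrix has no singular maximal submatrix?* The reduction is unconditional and rests on two observations.

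- First, the local gains of an MPC controller can include the inverses of all maximal submatrices of the input matrix. The local gains of a ReLU network are polynomials in its weights. An exact network therefore expresses exponentially many inverses, without division, through a short list of numbers.
- Second, a few such lists can be checked with polynomially many tests. Sampling the identities is not enough, because a singular submatrix violates only one of them. We combine sampling with a halving argument and a perturbation of the data. The resulting test never accepts a singular submatrix.

At unrestricted depth, the lower bound that follows is conditional. We show that an unconditional one would separate complexity classes.

**Related work:** The MPC controller is piecewise affine [2]. Exact ReLU representations appear in [1, 3], and size bounds for approximate ones in [4]. Lattice forms need only quadratically many neurons in the number of convex pieces [5], which gives $2^{O(\rho)}$ neurons for MPC.

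Hertrich and Sering [6] and Hertrich and Loho [7] asked for efficiently computable piecewise linear functions that need large networks. At unrestricted depth, exponential bounds are known for monotone models [7, 8] and, by counting, for non-explicit matroid polytopes [9]. Kolman, Koreček and Tiwary [10] showed that efficient optimization over an *integral* polytope always gives a small network. They report concurrent proofs by Barez and by Black, Hertrich, Kober, Loho and Stargalla. For rational polytopes their circuits need an extra gate for division, and they ask whether arbitrary real weights can replace it. We study this issue with size measured against the dimensions alone. We know of no earlier superpolynomial bound on the number of neurons for MPC, even a conditional one, that allows arbitrary real weights and arbitrary depth.

## 2 Problem Formulation

### 2.1 Dynamical Model and Neural Network Controller

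The plant is $x^+=Ax+Bu$, $y=Cx$, with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $y\in\mathbb R^l$. A *network with $s$ neurons* computes

$$z_j=\max\{0,\ L_j(x,z_1,\dots,z_{j-1})\}\quad(1\le j\le s),\qquad \mathcal N_w(x)=L_{\rm out}(x,z_1,\dots,z_s), \tag{1}$$

where the maps $L_j$ and $L_{\rm out}$ are affine. Their coefficients, including biases, form the weight vector $w\in\mathbb R^p$, with $p\le(s+m)(s+n+1)$.

Every layered ReLU network with $s$ hidden neurons has the form (1). Conversely, (1) fits into $s$ layers of width $2n+s$. The *depth* is the largest number of neurons on a path of nonzero weights.

### 2.2 Neural Network Architecture Specification

Fix $P,Q\succeq0$, $R\succ0$ and a horizon $N_c>1$. From the state $x_0=x$, MPC minimizes

$$x_{N_c+1}^{\mathsf T}Px_{N_c+1}+\sum_{j=0}^{N_c}\big(x_j^{\mathsf T}Qx_j+u_j^{\mathsf T}Ru_j\big)$$

subject to the dynamics and to

$$y_{\min}\le Cx_j\le y_{\max}\quad(1\le j\le N_c),\qquad u_{\min}\le u_j\le u_{\max}\quad(0\le j\le N_c).$$

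There are $\rho=2lN_c+2m(N_c+1)$ inequalities. The controller $\mu_{\rm MPC}$ maps each feasible $x$ to the optimal $u_0$. A network *implements* it if $\mathcal N_w=\mu_{\rm MPC}$ on the feasible set.

### 2.3 Main Problem

**Problem 1.** Is there a polynomial in $n,m,l,N_c$ such that every MPC controller with these dimensions is implemented by a network with at most that many neurons?

The data are real, and both the architecture and the weights may depend on them in any way.

## 3 Framework

### 3.1 Certificates of Genericity

Our lower bounds use the problems with

$$A=\tfrac12I,\quad C=I,\quad P=Q=0,\quad R=I,\quad N_c=2,$$

and with all bounds equal to $\pm1$. Only $B\in\mathbb R^{n\times m}$ varies, and $\rho=4n+6m$. Once $x_1$ satisfies the constraints, the choice $u_1=u_2=0$ is feasible and costs nothing. The controller is therefore

$$\mu_B(x)=\arg\min\big\{\|u\|_2^2:\ \|x/2+Bu\|_\infty\le1,\ \|u\|_\infty\le1\big\}. \tag{2}$$

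**Definition 1 (Template).** A *template* $B(t)$ is an $n\times m$ matrix, $n\ge m$, with entries in $\{0,\pm1,\pm t_1,\dots,\pm t_k\}$, where $1\le k\le nm$. For a set $S$ of $m$ rows, $B_S(t)$ is the corresponding square submatrix. We write $\mathcal S$ for the collection of sets $S$ with $\det B_S(t)\not\equiv0$. The *full template* has size $2m\times m$ and a separate variable in each entry.

**Definition 2 (Certificate).** Consider formulas $\exists y\in\mathbb R^q\ \psi(t,y)$. Here $\psi$ is a Boolean combination of sign conditions on polynomials, which an arithmetic circuit computes from $1,t,y$ using $+,-,\times$. The *size* is the number of variables, gates and connectives. Such a formula is a *certificate* for $B(t)$ if:

1. whenever it holds at $t$, the matrix $B_S(t)$ is invertible for every $S\in\mathcal S$; and
2. it holds for Lebesgue-almost every $t\in\mathbb R^k$.

We write $\operatorname{cert}(B)$ for the least size of a certificate.

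### 3.2 Main Results and Structure of the Argument

A set is *Zariski dense* if no nonzero polynomial vanishes on it. Examples are $\mathbb Z^k$ and every set of positive measure.

**Theorem 1.** *There is an absolute constant $c$ with the following property. Let $B(t)$ be an $n\times m$ template. Suppose that, for a Zariski dense set of $t\in\mathbb R^k$, the controller $\mu_{B(t)}$ is implemented by a network with $s$ neurons. Then*

$$\operatorname{cert}(B)\le(s+n+1)^c .$$

Thus, for almost every $t$, every implementation has at least $\operatorname{cert}(B)^{1/c}-n-1$ neurons. Testing all determinants gives a certificate of exponential size. We propose that no short one exists.

**Hypothesis G.** *(Weak form.) No polynomial in $n$ bounds $\operatorname{cert}(B)$ for all templates. (Strong form.) The full template has $\operatorname{cert}(B)\ge2^{\Omega(m)}$.*

**Corollary 1.** *Under the weak form, the answer to Problem 1 is no. Under the strong form, for almost every $B\in\mathbb R^{2m\times m}$, every network implementing $\mu_B$ has $2^{\Omega(\rho)}$ neurons.*

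This follows at once from Theorem 1, since $\rho=14m$ for the full template. The second bound matches the upper bound $2^{O(\rho)}$ up to the constant in the exponent.

We do not know how to derive Hypothesis G from a standard conjecture. If the weak form failed, there would be two consequences.

*Random instances of a coNP-complete problem would have short real proofs.* Deciding whether an integer matrix has a singular maximal submatrix is NP-complete [11]. By quantifier elimination [12], the null set on which a certificate of size $\sigma$ fails lies in a hypersurface of degree $2^{\operatorname{poly}(\sigma)}$. So, for some $b=\operatorname{poly}(\sigma)$, the certificate holds for 99% of all choices of $b$-bit integers $t$. Rudich's demi-bit conjecture [13] denies the analogous possibility for Boolean proofs that a random string avoids the range of a suitable generator.

*One short proof would exclude all short algebraic relations.* An arithmetic expression of length $\ell$ in $\pm1,t_1,\dots,t_\ell$ is the path sum of an acyclic graph with $O(\ell)$ vertices and out-degree at most two. Up to sign, it is therefore a determinant of order $O(\ell)$ with at most three nonzero entries per row [14]. Take the template that lists all such rows. Its certificate would prove, for almost every $t$, that no nonzero polynomial given by an expression of length $\ell$ vanishes at $t$.

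The next two results do not use Hypothesis G.

**Theorem 2.** *For almost every $B\in\mathbb R^{2m\times m}$, a network of depth $L$ with $s$ neurons that implements $\mu_B$ satisfies*

$$2m(s+1)^L\ge\binom{2m}{m}.$$

This bound is exponential at constant depth and superpolynomial at depth $o(m/\log m)$.

The *$\tau$-conjecture* [15] states that a nonzero polynomial computed from $1$ and $t$ with $\tau$ ring operations has at most $(1+\tau)^{O(1)}$ integer roots.

**Theorem 3.** *Assume the $\tau$-conjecture. Consider an algorithm that starts from $0$, $1$ and $B\in\mathbb R^{2m\times m}$, and uses exact real arithmetic and comparisons at unit cost. If it always outputs the weights of a network implementing $\mu_B$, then it takes $2^{\Omega(m)}$ steps in the worst case.*

Our last result explains why Corollary 1 is conditional.

**Theorem 4.** *Suppose that $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$ and that the permanent has algebraic branching programs of polynomial size over $\mathbb R$. Then the answer to Problem 1 is yes.*

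Section 4 derives polynomial equations for the weights and proves Theorems 2 and 3. Section 5 turns these equations into a certificate. Section 6 proves Theorem 4.

## 4 Reading Matrix Inverses off the MPC Controller

### 4.1 The Optimal MPC Controller

**Lemma 1.** *If $B_S$ is invertible, then $\mu_B(x)=B_S^{-1}(\mathbf 1-x_S/2)$ on a nonempty open set of feasible states.*

*Proof.* Choose a positive vector $\lambda\in\mathbb R^m$ so small that $u^0=-B_S^{\mathsf T}\lambda$ has $\|u^0\|_\infty<1$. Choose $x^0$ so that $x^0/2+Bu^0$ equals $1$ on $S$ and $0$ elsewhere.

For $x$ near $x^0$, put $u=B_S^{-1}(\mathbf 1-x_S/2)$, which is near $u^0$. The upper bounds indexed by $S$ are active at $u$, and all other constraints are strict. The multiplier $-B_S^{-\mathsf T}u$ is near $\lambda$, hence positive. So the KKT conditions for (2) hold at $u$. ∎

### 4.2 The Gains of a ReLU Network

For $a\in\{0,1\}^s$, replace the $j$-th maximum in (1) by $a_jL_j$. The result is an affine map. Let $J_a(w)$ be its $m\times n$ matrix.

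An entry of $J_a(w)$ is a sum, over paths through neurons with $a_j=1$, of the product of the weights on the path. It has at most $2^s$ terms, each of degree at most $s+1$. Forward propagation computes $J_a(w)$ with $O(np)$ ring operations.

At every point, $\mathcal N_w$ agrees with one of these finitely many affine maps. Finitely many proper affine subspaces cannot cover an open set. So if $\mathcal N_w$ implements $\mu_B$, Lemma 1 shows that for each invertible $B_S$ there is an $a$ with

$$B_S^{-1}=-2\,J_a(w)^S, \tag{3}$$

where the superscript selects the columns in $S$.

**Lemma 2.** *Under the assumption of Theorem 1, there are vectors $a_S$, $S\in\mathcal S$, such that, with $\Phi_S(w)=-2J_{a_S}(w)^S$, the system*

$$B_S(t)\,\Phi_S(w)=I\qquad(S\in\mathcal S) \tag{4}$$

*has a solution $w$ for a Zariski dense set of $t$.*

*Proof.* Remove those $t$ for which $\det B_S(t)=0$ for some $S\in\mathcal S$. The remaining set is still Zariski dense. By (3), each of its points admits a solution for some choice of $(a_S)$. There are finitely many choices, so one of them works on a Zariski dense subset. ∎

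Counting paths also gives the following bound on the spectral norm, valid for complex $w$:

$$\|\Phi_S(w)\|\le m\,(2+2\|w\|_2^2)^{s+1}. \tag{5}$$

### 4.3 Two Direct Consequences

*Proof of Theorem 2.* Almost every $B$ has algebraically independent entries. The determinants $\det B_S$ are pairwise non-proportional irreducible polynomials. The rational function $(B_S^{-1})_{11}$ has a pole along $\det B_S=0$ and no other poles. Hence the $\binom{2m}{m}$ numbers $(B_S^{-1})_{11}$ are linearly independent over $\mathbb Q$.

By (3), they lie in the rational span of the weight products of paths that end at the first output. At most $2m(s+1)^L$ of these products are nonzero. ∎

The next proof uses a denominator argument in the style of [15, 16].

*Proof of Theorem 3.* Let $B$ have the rows $e_i$ and $e_i+2^{i-1}e_m$ for $1\le i<m$, and two copies of $(1,\dots,1,t)$. Choose one row from each pair. For every integer $0\le\kappa<2^{m-1}$, some choice has determinant $t-\kappa$. The last diagonal entry of its inverse is $1/(t-\kappa)$.

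Run the algorithm with $t$ transcendental, and suppose that it takes $T$ steps. Follow this run, storing each number as a quotient of two polynomials in $\mathbb Z[t]$. Let $b(t)$ be the product of all the denominators. Then $b\ne0$, and $b$ is computed with $O(T+m)$ ring operations.

All weights lie in $\mathbb Z[t,1/b]$. By (3), so does each $1/(t-\kappa)$, and this forces $b(\kappa)=0$. The $\tau$-conjecture now gives $2^{m-1}\le(T+m)^{O(1)}$. ∎

## 5 Eliminating the Weights

We now prove Theorem 1, where nothing is known about how $w$ depends on $t$. Fix the system (4). We may assume $\mathcal S\neq\emptyset$. In this section, "polynomial" means polynomial in $s+n$.

We use two standard facts. The degree of a complex affine variety means the sum of the degrees of its irreducible components.

- **(F1)** $M$ polynomials of degree at most $D$ in $v$ variables have at most $(MD+1)^v$ zero patterns [17].
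- **(F2)** A variety in $\mathbb C^v$ defined by $e$ equations of degree at most $D$ has degree at most $D^{\min(e,v)}$. Passing to the closure of a linear projection does not increase the degree. A proper subvariety lies in a hypersurface of no larger degree [17, 18].

### 5.1 Generic Patterns

For $(t,w)\in\mathbb C^k\times\mathbb C^p$, define the *pattern*

$$\pi(t,w)=\{S\in\mathcal S:\ B_S(t)\Phi_S(w)=I\}.$$

System (4) has at most $m^22^n$ scalar equations, of degree at most $D=s+2$. By (F1), at most $2^h$ patterns occur, where

$$h=\big\lceil(k+p)\log_2(m^22^nD+1)\big\rceil$$

is polynomial.

For a pattern $\Pi$, let $X_\Pi$ be the set of $t$ such that $\pi(t,w)=\Pi$ for some $w$. This set is constructible. Call $\Pi$ *generic* if $X_\Pi$ is Zariski dense. By Lemma 2, the pattern $\mathcal S$ is generic.

The set $\{\pi=\Pi\}$ is an open subset of the variety defined by the equations in $\Pi$. Its closure is thus a union of components of that variety. By (F2), for each nongeneric $\Pi$ the set $X_\Pi$ lies in a hypersurface of degree at most $D^{k+p}$. Multiplying the equations of these hypersurfaces gives a nonzero polynomial $g$, of degree at most $2^hD^{k+p}$, such that

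$$g(t)\ne0\ \Longrightarrow\ \pi(t,w)\text{ is generic for every }w\in\mathbb C^p. \tag{6}$$

### 5.2 Identifying Patterns with Few Tests

Recognizing the pattern $\mathcal S$ itself may take exponentially many tests. Instead, we cover $\mathcal S$ by a few patterns that are easy to recognize. The halving step below is the standard one for witness sets [19].

**Lemma 3.** *There are generic patterns $\Pi_1,\dots,\Pi_r$ with union $\mathcal S$, where $r\le n+1$, and sets $T_i\subseteq\mathcal S$ with $|T_i|\le2h+1$, such that $\Pi_i$ is the only generic pattern $\Pi$ with $\Pi\cap T_i=\Pi_i\cap T_i$.*

*Proof.* Let $U\neq\emptyset$ be the part of $\mathcal S$ not yet covered. Draw $h+1$ independent uniform elements of $U$. A pattern that contains at most half of $U$ contains all the drawn elements with probability at most $2^{-h-1}$. By a union bound, there is a draw $T$ such that every pattern containing $T$ contains more than half of $U$.

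Let $\mathcal F$ be the family of generic patterns containing $T$. It is nonempty, because $\mathcal S\in\mathcal F$. While $|\mathcal F|>1$, pick an element that belongs to some but not all members of $\mathcal F$. It splits $\mathcal F$ into two nonempty classes. Add the element to $T$, and replace $\mathcal F$ by the smaller class.

After at most $h$ steps, one pattern $\Pi_i$ remains. Among generic patterns, it is determined by its intersection with the final set $T_i=T$. It covers more than half of $U$. Since $|\mathcal S|\le2^n$, at most $n+1$ repetitions cover $\mathcal S$. ∎

### 5.3 Leaving the Exceptional Set

Lemma 3 is useful only where $g(t)\ne0$, and we have no small circuit for $g$. We therefore run the tests at several nearby points, one of which is sure to avoid $g=0$. The dimension count follows [18, 20].

**Lemma 4.** *There are an integer $\Delta\ge1$ of polynomial bit length and vectors $v_1,\dots,v_{k+2}\in\{0,\dots,\Delta\}^k$ with the following property. For every $t\in\mathbb C^k$ and every $\varepsilon\ne0$, some $j$ has $g(t+\varepsilon v_j)\ne0$.*

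*Proof.* The claim is trivial if $g$ is constant. Otherwise, let $Z=\{g=0\}$, and let $Y$ be the set of tuples $(t,\varepsilon,v_1,\dots,v_{k+2})$ with $\varepsilon\ne0$ and $t+\varepsilon v_j\in Z$ for all $j$. Then $Y$ is isomorphic to $\mathbb C^k\times(\mathbb C\setminus\{0\})\times Z^{k+2}$, so

$$\dim Y=k+1+(k+2)(k-1)=k(k+2)-1 .$$

Its projection to the $k(k+2)$ coordinates of the $v_j$ is therefore not Zariski dense. By (F2), that projection lies in a hypersurface of degree at most $\Delta=(2\deg g)^{k+2}$. Such a hypersurface cannot contain the whole grid $\{0,\dots,\Delta\}^{k(k+2)}$. ∎

### 5.4 The Certificate

*Proof of Theorem 1.* Let $\varphi(t)$ state that there exist a real $\varepsilon>0$ and vectors $w_{ij}\in\mathbb C^p$, for $i\le r$ and $j\le k+2$, such that for all $i,j$,

$$\pi(t+\varepsilon v_j,\,w_{ij})\cap T_i=\Pi_i\cap T_i, \tag{7}$$

$$\varepsilon\,nm\Delta\,(2+2\|w_{ij}\|_2^2)^{s+1}<1. \tag{8}$$

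*Size.* Write complex numbers as pairs of reals. Condition (7) prescribes which of at most $2h+1$ matrix equations hold, and each equation has a circuit of polynomial size. The integers $\Delta$ and the entries of the $v_j$ have polynomial bit length. Hence $\varphi$ has polynomial size.

*Property 1.* Suppose that $\varphi(t)$ holds. By Lemma 4, some $t'=t+\varepsilon v_j$ has $g(t')\ne0$. By (6), each pattern $\pi(t',w_{ij})$ is generic. By (7) and Lemma 3, it equals $\Pi_i$.

Given $S\in\mathcal S$, choose $i$ with $S\in\Pi_i$. Then $B_S(t')\Phi_S(w_{ij})=I$. Also $\|B_S(t)-B_S(t')\|\le\varepsilon n\Delta$. Together with (5) and (8), this gives

$$\|B_S(t)\Phi_S(w_{ij})-I\|<1 .$$

So $B_S(t)$ is invertible.

*Property 2.* Each $X_{\Pi_i}$ is constructible and Zariski dense. It therefore contains the complement of a hypersurface, and hence almost every real $t$. For a positive integer $M$, let

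$$Y_M=\{t\in\mathbb R^k:\ \text{for each }i\text{ there is }w\text{ with }\|w\|_2\le M\text{ and }\pi(t,w)=\Pi_i\}.$$

These sets cover almost all of $\mathbb R^k$. They are semialgebraic, so their boundaries are null. Almost every $t$ is thus an interior point of some $Y_M$.

For such a $t$ and all small $\varepsilon>0$, the points $t+\varepsilon v_j$ lie in $Y_M$. This supplies vectors $w_{ij}$ of norm at most $M$ that satisfy (7). Since $M$ does not depend on $\varepsilon$, condition (8) also holds once $\varepsilon$ is small enough. ∎

## 6 Discussion: Why a Hypothesis Is Needed

We now prove Theorem 4, and we assume its two premises throughout. Here "polynomial" means polynomial in $n+m+l+N_c$.

Scaled bits, successive directions and a majority vote are taken from [10] and the concurrent work described there. Successive directions go back to Frank and Tardos [21]. Those constructions rely on integer data. For real data, we use Meiser's point location [22] and the transfer method of Koiran and Perifel [23].

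### 6.1 Computing with the Data

Put $d=n+1$ and $\xi=(x,1)$. Eliminating the predicted states gives a problem

$$\min\ \tfrac12U^{\mathsf T}HU+\xi^{\mathsf T}FU\quad\text{subject to}\quad GU\le E\xi,\qquad H\succ0,$$

which we consider for all $\xi\in\mathbb R^d$.

For each linearly independent set $\alpha$ of constraints, the KKT conditions define a closed polyhedral cone $\mathcal C_\alpha$. On it, the first optimal input is a linear function $K_\alpha\xi$. These cones cover all feasible $\xi$ [2]. Let $\mathcal H$ consist of their defining linear forms and the coordinate forms. Then $|\mathcal H|\le2^{\rm poly}$.

A *ray* is a vector $v$ with $\|v\|_\infty=1$ on which $d-1$ independent forms of $\mathcal H$ vanish. There are at most $2^{\rm poly}$ rays.

Let $\theta$ list the MPC data. A *short number* is the value at $\theta$ of a circuit of polynomial size over $+,-,\times,\div$ with constant $1$. The circuit is its *name*. We fix the size bound large enough for all the linear algebra below. In particular, the entries of the matrices $K_\alpha$, the forms in $\mathcal H$ and the rays are short.

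A name $a$ gives a quotient $p_a/q_a$ of integer polynomials with $q_a(\theta)\ne0$. Their degrees and coefficient lengths are at most $2^{\rm poly}$. By [12, 23], all these polynomials together realize at most $2^{\rm poly}$ sign vectors, and any entry of the $i$-th vector can be computed in polynomial space. Take the index of the sign vector of $\theta$ as advice. Since $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$, we obtain:

> **(P)** A polynomial-space computation with output of polynomial length, which may ask for signs of short numbers, has a Boolean circuit of polynomial size. The circuit may depend on $\theta$.

A bit $b$ is stored *at scale* $\sigma\ge0$ as the number $b\sigma$. The operations $\min$ and $z\mapsto\sigma-z$ simulate Boolean circuits at this scale. If $|z|\le\Gamma\sigma$, then

$$bz=\max\{-\Gamma b\sigma,\ \min\{z,\Gamma b\sigma\}\}. \tag{9}$$

The constant $\Gamma$ appears only as a weight, so it may be arbitrarily large.

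**Lemma 5.** *There is a network of polynomial size with the following behavior. Given $\sigma$, the name of a short number $c_a$ at scale $\sigma$, and a real $z$ with $|z|\le\sigma$, it outputs $c_az$.*

*Proof.* Let $M$ be the product of the $q_{a'}$ over all names with $q_{a'}(\theta)\ne0$. Let $f_a$ be the same product with the factor $q_a$ replaced by $p_a$. Then $c_a=f_a(\theta)/M(\theta)$.

The dense coefficient list of $f_a$ has length $2^{\rm poly}$. Iterated multiplication of integer polynomials takes space polylogarithmic in this length. So by (P),

$$f_a(\theta)=\sum_{e,j}\gamma(a,e,j)\,2^j\theta^e,$$

where $e$ and $j$ have polynomial bit length and $\gamma(a,e,j)\in\{0,\pm1\}$ has a Boolean circuit of polynomial size.

Introduce one variable for each of the numbers $2^{2^i}$ and $\theta_\nu^{2^i}$, so that $2^j\theta^e$ becomes a multilinear monomial. Multiply by $\prod_iA_i^{a_i}\bar A_i^{1-a_i}$, with further new variables $A_i,\bar A_i$, and sum over $a$. By Valiant's criterion [14], the result is a difference of two projections of permanents of polynomial size. It therefore has a branching program of polynomial size.

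Substitute the real constants back, and put $A_i=a_i$ and $\bar A_i=1-a_i$. This gives an acyclic graph with path sum $f_a(\theta)$, whose edges carry real constants or bits. Feed $z/M(\theta)$ into its source and propagate it to the sink. Each intermediate value is $z$ times one of finitely many numbers, so (9) handles the edges that carry bits. ∎

### 6.2 Finding a Direction

Say that $v$ *conforms to* $r$ on a set of forms if, for each form $\ell$ in the set, $\ell v$ is zero or has the sign of $\ell r$.

**Lemma 6.** *There are networks $\mathcal D_1,\mathcal D_2,\dots$, all within one polynomial size bound, with the following property. For each $r\ne0$ and all but at most $d$ indices $j$, the network $\mathcal D_j$ outputs, at scale $\|r\|_\infty$, the names of the entries of a ray that conforms to $r$ on $\mathcal H$.*

*Proof.* We first find such a ray by exact sign tests.

Let $\mathcal R\subseteq\mathcal H$ have polynomial size and contain the coordinate forms. The vectors that conform to $r$ on $\mathcal R$ form a pointed cone. Choose one of its extreme rays $v$, and subtract $\lambda v$ from $r$, where

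$$\lambda=\min\{\ell r/\ell v:\ \ell\in\mathcal R,\ \ell v\ne0\}>0 .$$

The remainder lies in a proper face of the cone. Repeating this writes $r$ as a positive combination of at most $d$ rays that conform to $r$ on $\mathcal R$. It takes polynomially many sign tests of linear forms in $r$ with short coefficients.

A tuple of rays *settles* a form if the form does not take both strict signs on the tuple. The tuple just found settles all of $\mathcal R$, and it reveals the sign at $r$ of every form that it settles.

There are at most $2^{\rm poly}$ tuples. By the sampling argument of Lemma 3, we can choose $\mathcal R$ so that every tuple settling $\mathcal R$ settles more than half of the forms not settled earlier. After polynomially many rounds, all signs on $\mathcal H$ are known, and we select a conforming ray. Exhaustive search makes each choice in polynomial space, so (P) applies.

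Next we make the sign tests continuous. Let $\mathcal L\supseteq\mathcal H$ be the finite set of forms with short coefficients. There is a constant $\Gamma\ge1$ such that, for every $\mathcal L'\subseteq\mathcal L$, the orthogonal projection $r^*$ of $r$ onto the common kernel of $\mathcal L'$ satisfies

$$|\ell(r-r^*)|\le\Gamma\max_{\ell'\in\mathcal L'}|\ell'r|\qquad(\ell\in\mathcal L).$$

Put

$$\sigma=\|r\|_\infty,\qquad \delta_j=(2\Gamma)^{-j},\qquad \mathcal L_j=\{\ell\in\mathcal L:|\ell r|\le\delta_j\sigma\}.$$

Call $j$ *good* if $\mathcal L_j$ and $\mathcal L_{j+1}$ have the same span. The spans decrease, so at most $d$ indices are not good.

For a good $j$, let $r^*$ be the projection onto the common kernel of $\mathcal L_j$. Then $|\ell(r-r^*)|\le\delta_j\sigma/2$ for every $\ell\in\mathcal L$. Hence each $\ell$ falls into one of two cases:

- $\ell r^*=0$ and $|\ell r|\le\delta_j\sigma/2$;
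- $|\ell r|>\delta_j\sigma$, and $\ell r^*$ has the sign of $\ell r$.

In particular, $r^*$ is nonzero and conforms to $r$. The bit $[\ell r^*>0]$ at scale $\sigma$ equals

$$\min\{\sigma,\ \max\{0,\ 2\ell r/\delta_j-\sigma\}\},$$

and Lemma 5 computes $\ell r$. The network $\mathcal D_j$ uses these bits to run the exact procedure on $r^*$. The resulting ray conforms to $r^*$, and hence to $r$. ∎

### 6.3 Assembling the Controller

*Proof of Theorem 4.* Let $\xi\in\mathcal C_\alpha$, and put $r_0=\xi$. While $r_{i-1}\ne0$, find a ray $v_i$ that conforms to $r_{i-1}$ on $\mathcal H$. Choose a coordinate $\nu$ with $|v_{i,\nu}|=1$, and set

$$r_i=r_{i-1}-\frac{r_{i-1,\nu}}{v_{i,\nu}}\,v_i .$$

The support shrinks at each step. So the process ends after $e\le d$ steps, and $\xi$ lies in the span of $v_1,\dots,v_e$.

Let $\ell\in\pm\mathcal H$ satisfy $\ell r_{i-1}\ge0$. Then $\ell v_i\ge0$, and $\ell v_i=0$ implies $\ell r_i=\ell r_{i-1}$. It follows that $\mathcal C_\alpha$ contains

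$$v_1+\eta v_2+\dots+\eta^{i-1}v_i\quad\text{for all small }\eta>0 .$$

Using (P), choose from $v_1,\dots,v_i$ some cone with this property. Let $K_i$ be its matrix, and put $K_0=0$.

The optimum is unique, so $K_i$ and $K_\alpha$ agree on the displayed curve. They therefore agree on $v_1,\dots,v_i$. Thus $K_i-K_{i-1}$ vanishes on $v_1,\dots,v_{i-1}$, and

$$\sum_{i=1}^e(K_i-K_{i-1})\,r_{i-1}=\sum_{i=1}^e(K_i-K_{i-1})\,\xi=K_e\xi=K_\alpha\xi . \tag{10}$$

A network evaluates the left side of (10) in $d$ rounds. Round $i$ works at scale $\sigma_i=\|r_{i-1}\|_\infty$ and uses Lemma 5 and a network $\mathcal D_{j_i}$. Since $\sigma_{i+1}\le2\sigma_i$, a stored bit passes to the next round as $\min\{\sigma_{i+1},2b\sigma_i\}$. None of these networks has biases, so a round with $r_{i-1}=0$ contributes zero.

Draw $j_1,\dots,j_d$ independently and uniformly from $\{1,\dots,4d^2\}$. For each feasible $\xi$, all the indices used are good with probability at least $3/4$.

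Which sequences have this property depends only on the signs of $2^{\rm poly}$ linear forms in $\xi$. These are the forms $\ell\in\mathcal L$ and $\ell\pm\delta_je_\nu^{\mathsf T}$ with $j\le4d^2+1$, composed with each possible linear map $\xi\mapsto r_i$. Their signs divide $\mathbb R^d$ into at most $2^{\rm poly}$ classes.

By Hoeffding's inequality and a union bound over the classes, there is a polynomial list of sequences of which a strict majority succeeds at every feasible $\xi$. Run all of them, and take coordinatewise medians with a sorting network. The result implements $\mu_{\rm MPC}$. ∎

Two questions remain open. The first is whether Hypothesis G follows from an established assumption. The second is the question of [10], in which the size may also grow with the bit length of rational data; our bounds do not settle it.
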